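# Covariate Balancing Is Equivalent to Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing weights remove the bias between treatment groups without using outcomes, and adversarial balancing computes them by training classifiers. It is natural to ask whether an arbitrary classification algorithm is enough for this purpose, and whether another weighting method could succeed where no efficient classifier exists. We answer both questions with polynomial-time black-box reductions. First, any $K$ cross-validated classifiers yield one set of weights that inherits the error rate of each of them, up to an additive $\sqrt{\log(2K)/n}$ and a factor depending on overlap. Second, any weighting method with bias $\varepsilon\ge 1/n$ on $n$ units yields an agnostic classifier with excess error $\tilde O(\varepsilon+n/N)$ on $N$ examples. The weights may be negative, unstable and polynomially large, and the bound is tight up to logarithms. Efficient weighting and efficient classification therefore need the same power of the dimension in sample size. For a main-effects logistic outcome model with an even number $q\ge4$ of covariates, each with $d$ levels, regression needs $O(d)$ units. Under the random XOR refutation hypothesis, the threshold for polynomial-time weighting is $d^{q/2}$ units.

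## 1 Introduction

In an observational study, the individuals who received a treatment usually differ from the population in which we want to know its effect. A standard remedy is to reweight them until the two groups look alike. When the weights are computed from covariates and treatments alone, the study can be designed before any outcome is seen (Rubin, 2007), and the same weights can serve many outcomes.

Ozery-Flato et al. (2018) proposed to compute such weights by playing against a classifier, with the aim of making any classification method usable for causal inference. They bound the estimation error by the $\mathcal H$-divergence that remains after weighting, plus a variance term. They do not show that a practical classifier, which rarely minimizes the 0-1 loss over a known family, drives this divergence down, and they leave the choice among classifiers as a direction for future work. There is also a more basic question. Finding balanced weights could be easier than detecting imbalance, in which case the classifier would be an unnecessary bottleneck.

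We show that a classifier is both sufficient and necessary. Theorem 1 turns any list of black-box classifiers into weights, with no loss in rate and no need to choose among them. Theorem 2, the main result, turns any weighting method into a classifier. It assumes only that the method has small bias for each fixed outcome model and weights of polynomial size. It multiplies the sample size by $1/\varepsilon$, a factor that cannot be avoided. Together the theorems transfer algorithms and lower bounds between the two fields while preserving the dependence on dimension. As an application, we locate the computational threshold of weighting for logistic outcome models.

## 2 Problem setup

We observe $n$ independent copies of $(X,A,Y)$, with covariates $X\in\mathcal X$, treatment $A\in\{0,1\}$ and outcome $Y\in[-1,1]$. The *design* is the law of $(X,A)$, and its propensity score is $e(x)=P(A=1\mid X=x)$. Let $f(x)=\mathbb E[Y\mid X=x,A=1]$. Under strong ignorability and positivity, the expected outcome under treatment is $\theta=\mathbb E f(X)$. The other treatment arm is handled in the same way.

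Let $\mathcal H=-\mathcal H$ be a family of functions $\mathcal X\to[-1,1]$, and let $C(\mathcal H)$ be its convex hull. Suprema over $\mathcal H$ are assumed measurable. For given points $x_1,\dots,x_N$ and $v\in\mathbb R^N$, define the seminorm

$$\|v\|_{\mathcal H}=\sup_{h\in\mathcal H}\sum_i v_ih(x_i)\le\|v\|_1 .$$

A *weighting method* is a randomized algorithm that maps $(X_i,A_i)_{i\le n}$ to real numbers $w_i$, with $w_i=0$ whenever $A_i=0$. It estimates $\theta$ by $\hat\theta=\sum_iw_iY_i$. For binary classifiers and normalized weights, $\|w-\mathbf 1/n\|_{\mathcal H}$ is the $\mathcal H$-divergence between the weighted treated sample and the whole sample.

The method has *size* $W\ge1$ if $\|w\|_1\le W$ always. It has *bias* $\varepsilon$ over $\mathcal H$ if

$$\Big|\mathbb E\sum_iw_ih(X_i)-\mathbb Eh(X)\Big|\le\varepsilon \tag{1}$$

for every $h\in\mathcal H$ and every finitely supported design with $1/3\le e\le2/3$.

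Every accurate method meets these conditions after a simple truncation. Suppose its root mean squared error is at most $\varepsilon$ on these designs, for all $f\in\mathcal H\cup\{0\}$ and outcomes in $\{\pm1\}$. Taking $f=0$ gives $\mathbb E\|w\|_2^2\le\varepsilon^2$. Replace $w$ by $0$ whenever $\|w\|_2>1$. This happens with probability at most $\varepsilon^2$, so it adds at most $\varepsilon^2$ to the mean squared error. The truncated method has size $\sqrt n$ and bias $2\varepsilon$.

A reduction is *efficient* if its running time and its number of black-box calls are polynomial in the parameters involved. Throughout, $C$ is a universal constant and $\sigma$ is a vector of independent uniform signs.

## 3 Background on cross-validated classifiers

A *classifier* on $N$ examples is a randomized algorithm that receives $x\in\mathcal X^N$ and $y\in\{\pm1\}^N$ and returns $\hat y\in[-1,1]^N$, where $\hat y_i$ is computed without reading $y_i$. Any learning algorithm run with cross-validation is of this form. The classifier is *sequential* if $\hat y_i$ reads only the labels $y_1,\dots,y_{i-1}$. Its *gain* is $G(y)=\sum_i\hat y_iy_i$. It has *excess* $\rho$ over $\mathcal H$ if

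$$\mathbb E\,G(y)\ge\|y\|_{\mathcal H}-\rho N\qquad\text{for all }x,y. \tag{2}$$

For binary $\mathcal H$, read $\hat y_i$ as the mean of a random label. Equation 2 then says that the cross-validated 0-1 error exceeds that of the best member of $\mathcal H$ by at most $\rho/2$. The predictions need not come from $\mathcal H$.

This is the agnostic transductive model (Asilis et al., 2024; Dughmi et al., 2024). By exchangeability, a classifier run on randomly permuted data also has expected excess $\rho$ on a new point, given $N-1$ i.i.d. examples from any distribution. Conversely, a distribution-free learner with expected excess $\rho$ from $m$ i.i.d. examples satisfies Equation 2 with excess $\rho+m/N$. To see this, train it on $m$ draws from the empirical distribution and predict $0$ at the drawn indices.

## 4 Reductions between weights and classifiers

### 4.1 Certificates

Call a function *simulable* if it is the expected output of an efficient randomized routine whose output has polynomially bounded second moment. Averaging independent runs estimates such a function to any inverse-polynomial accuracy. For fixed $x$, a *certificate with offset* $\Gamma$ is a simulable function $\Phi$ such that

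$$\|y\|_{\mathcal H}\le\Phi(y)+\Gamma\qquad\text{for all }y\in\{\pm1\}^N .$$

It need not be convex or Lipschitz. Both reductions use the following fact.

**Lemma 1.** A certificate can be efficiently converted, without knowledge of $\mathcal H$ or $\Gamma$, into a sequential classifier such that for every $y$,

$$\mathbb E\,G(y)\ge\|y\|_{\mathcal H}-\Gamma-\mathbb E\Phi(\sigma)-1 .$$

*Proof.* See appendix. ∎

### 4.2 Weight learning algorithm

Suppose that $e\ge\eta$ for a known $\eta\in(0,1/2]$. Algorithm 1 selects a subset $S\in\{0,1\}^n$ of the treated units. Its benchmark is a randomized trial $S^\circ$, which selects every unit independently with probability $\eta$. A treated unit is kept when keeping it is expected to make the classifiers less successful.

> **Algorithm 1: weights from classifiers**
>
> **Input:** $(X_i,A_i)_{i\le n}$, the bound $\eta$, and $K$ classifiers on $n$ examples.
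>
> 1. Apply Lemma 1 to the expected gain of each classifier at $X_1,\dots,X_n$. Let $G_1,\dots,G_K$ be the gains of the resulting sequential classifiers.
> 2. For $s\in\{0,1\}^n$ define $\Psi(s)=\mathbb E\max_kG_k(y)^2$, where the $y_i$ are independent signs with means $(s_i-\eta)/(1-\eta)$.
> 3. For $t=1,\dots,n$, use fresh simulations to compute an estimate $\tilde\Delta_t$, with mean absolute error at most $1/n$, of
> $$\Delta_t=\mathbb E_{S^\circ}\big[\Psi(S_{<t},1,S^\circ_{>t})-\Psi(S_{<t},0,S^\circ_{>t})\big].$$
> Set $S_t=A_t$ if $\tilde\Delta_t<0$, and $S_t=0$ otherwise.
> 4. **Return** $w=S/(\eta n)$.

### 4.3 Classifier learning algorithm

Now suppose we are given a weighting method of size $W$ on $n\ge2$ units, together with points $x_1,\dots,x_N$, where $N\ge n$. If we run the method on a simulated study, the expected difference between the true masses and the weights is a vector with small $\mathcal H$-seminorm. We aim to write a random label vector as a combination of such vectors plus a small remainder. The size of the remainder is then a certificate.

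There are two obstacles. A method with large weights can use repeated covariate values to recover the true masses, and the resulting vector is then zero. In addition, the method may respond to its input in an arbitrarily nonlinear way. We remove each obstacle with an interpolation formula.

**Lemma 2.** For every integer $L\ge1$ there are explicit finitely supported random pairs as follows.

(a) A pair $(a,\tau)\in[0,1]\times\{\pm1\}$ with $\mathbb E[\tau a]=1/(9L^2)$ and $\mathbb E[\tau a^r]=0$ for $2\le r\le L+1$.

(b) A pair $(\xi,\zeta)\in[-\frac12,\frac12]\times\{\pm2L\}$ with $\mathbb E[\zeta\xi^r]=\mathbb 1[r=1]$ for $0\le r\le L$.

*Proof.* See appendix. ∎

Set

$$L=\lceil C_0\log(2NW)\rceil,\quad T=\lceil(2NW)^{C_0}\rceil,\quad\lambda=6N/n,\quad M=180nL^2W,$$

where the universal constant $C_0\ge2$ is large enough that

$$\lambda NLM\,(2^{-L}+T^{-1/2})\le1. \tag{3}$$

**Probes.** A probe takes points $z_0,\dots,z_j$, with $j\le n$ and repetitions allowed, and signs $u\in\{\pm1\}^j$. It draws independent pairs $(a_l,\tau_l)$ from Lemma 2(a) and builds a design on sites $0,\dots,j$, where site $l$ has covariate $z_l$. For $l\ge1$, site $l$ has

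$$\text{treated mass }\ \frac{a_l}{5n},\qquad\text{control mass }\ \frac{a_l(1+\tau_lu_l/2)}{5n}.$$

These masses total at most $1/2$. Site $0$ receives the rest, divided equally between the arms. All propensities lie in $[2/5,2/3]$.

The probe runs the weighting method on $n$ draws from this design. Let $p_l$ be the total mass of site $l$, and let $\Omega_l$ be the total weight of the units drawn there. The output is $R=90nL^2(p-\Omega)$, which satisfies $\|R\|_1\le M$.

**Queries.** A query $Q$ consists of indices $i_0,\dots,i_j\in[N]$ and vectors $v_1,\dots,v_j\in\mathbb R^N$. Given $g\in\mathbb R^N$, run the probe with $z_l=x_{i_l}$ and $u_l=\operatorname{sign}\langle v_l,g\rangle$, where $\operatorname{sign}0=1$. With $\mathbf e_i$ denoting the standard basis, define

$$R_Q(g)=\sum_{l=0}^jR_l\,\mathbf e_{i_l},\qquad \tilde R_Q(g)=\zeta\,R_Q\big(\xi g+\sqrt{1-\xi^2}\,g'\big).$$

Here $(\xi,\zeta)$ is drawn from Lemma 2(b), and $g'$ is an independent standard Gaussian vector.

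**Choosing queries.** Let $\mathcal B$ be the set of $N\times N$ matrices whose rows $b_1,\dots,b_N$ have Euclidean norm at most one. Let $m=2^J\le n<2^{J+1}$. A query is *drawn from* $B\in\mathcal B$ as follows.

- With probability $1/2$ take $j=m$. Otherwise take $j$ uniformly from $\{1,2,4,\dots,m/2\}$.
- Draw $i_0,\dots,i_j$ independently and uniformly from $[N]$.
- For $l\ge1$, let $v_l$ be the normalized component of $b_{i_l}$ orthogonal to the other $j$ sampled rows. If this component vanishes, set $v_l=0$.

> **Algorithm 2: a classifier from weights**
>
> **Input:** $x_1,\dots,x_N$ and a weighting method.
>
> 1. Set $B_1=0$.
> 2. For $t=1,\dots,T$, draw a query $Q_t$ from $B_t$ and a standard Gaussian vector $g_t$. Put $Z_t=I-\lambda R_{Q_t}(g_t)g_t^\top$. Let $B_{t+1}$ be the Euclidean projection of $B_t+\alpha Z_t$ onto $\mathcal B$, where $\alpha=1/((1+\lambda M)\sqrt T)$.
> 3. For $y\in\{\pm1\}^N$, let $g$ have coordinates $y_i|g''_i|$, with $g''$ standard Gaussian. Keeping the queries fixed and using independent runs given $g$, define
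> $$\Phi(y)=\sqrt{\pi/2}\;\mathbb E\Big\|g-\frac\lambda T\sum_{t=1}^T\tilde R_{Q_t}(g)\Big\|_1 .$$
> 4. **Return** the sequential classifier that Lemma 1 builds from $\Phi$.

We describe the algorithms in real arithmetic, but polynomially many bits suffice. The iterates $B_t$ can be rounded, the orthogonal components can be computed exactly over the rationals, and all sampling can be done with exponentially small error. Normalizing $v_l$ is needed only in the analysis.

## 5 Theoretical results

### 5.1 Bound for the estimation error

The first lemma says that an observational study can be thinned to score as well as a randomized trial on any given diagnostic, without estimating the propensity score.

**Lemma 3.** If $e\ge\eta$, then for any simulable $\Psi$, which may depend on the covariates, Step 3 of Algorithm 1 gives

$$\mathbb E[\Psi(S)\mid X_1,\dots,X_n]\le\mathbb E[\Psi(S^\circ)\mid X_1,\dots,X_n]+1 .$$

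*Proof.* See appendix. ∎

**Theorem 1.** Algorithm 1 is efficient in $n$ and $K$. Suppose that $e\ge\eta$ and that at least one of the $K$ classifiers has excess $\rho$ over $\mathcal H$. Then for every $f\in C(\mathcal H)$,

$$\max\Big\{\big(\mathbb E\|w-\mathbf 1/n\|_{\mathcal H}^2\big)^{1/2},\ \big(\mathbb E(\hat\theta-\theta)^2\big)^{1/2}\Big\}\le\frac1\eta\left(\rho+7\sqrt{\frac{\log(2K)}n}\right).$$

*Proof.* Condition on the covariates, and let classifier $k$ have excess $\rho$. By Equation 2 its expected gain is a certificate with offset $n\rho$. This certificate has mean zero on uniform labels, because no prediction reads its own label. Lemma 1 gives $\mathbb EG_k(y)\ge\|y\|_{\mathcal H}-n\rho-1$ for every $y$. Averaging over the signs in Step 2 and applying Jensen's inequality, we obtain for every $s$

$$\|s-\eta\mathbf 1\|_{\mathcal H}\le\mathbb E\|y\|_{\mathcal H}\le n\rho+1+\sqrt{\Psi(s)} .$$

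When $s=S^\circ$, the signs $y$ are uniform. Each $G_k(y)$ is then a sum of martingale differences bounded by one. Azuma's inequality and a union bound give $P(\max_kG_k^2>t)\le2Ke^{-t/(2n)}$, so $\mathbb E\Psi(S^\circ)\le2n\log(2K)+2n$. By Lemma 3,

$$\big(\mathbb E\|w-\mathbf 1/n\|_{\mathcal H}^2\big)^{1/2}\le\frac{n\rho+1+\sqrt{2n\log(2K)+2n+1}}{\eta n}.$$

Finally, write

$$\hat\theta-\theta=\sum_i\Big(w_i-\frac1n\Big)f(X_i)+\sum_iw_i\big(Y_i-f(X_i)\big)+\Big(\frac1n\sum_if(X_i)-\theta\Big).$$

The first term is bounded in absolute value by $\|w-\mathbf 1/n\|_{\mathcal H}$. The weights do not use outcomes, so each of the other two terms has second moment at most $1/(\eta^2n)$. The bound follows from $3+\sqrt{2\ell+3}\le7\sqrt\ell$ for $\ell\ge\log2$.

All simulated quantities are bounded by $n^2$, so polynomially many simulations suffice. ∎

The algorithm uses neither $\mathcal H$ nor $\rho$. The same weights therefore satisfy the bound for every family that any of the classifiers can learn. In particular, a classifier with a root-$n$ rate yields a root-$n$ estimate of $\theta$.

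### 5.2 Bound for the classification error

Assume now that the weighting method has bias $\varepsilon$ over $\mathcal H$. The next lemma shows that the method cannot cancel the sign $u_l$ at site $l$.

**Lemma 4.** The mean output $\bar R(u)$ of a probe has the following properties.

(a) $\big|\sum_{l=0}^j\bar R_l(u)h(z_l)\big|\le90nL^2\varepsilon$ for all $h\in\mathcal H$.

(b) For each $l\ge1$ there is a function $\phi_l$ of the other signs $u_{-l}$ such that $|\bar R_l(u)-u_l-\phi_l(u_{-l})|\le M2^{-L}$.

*Proof.* See appendix. ∎

For a fixed query, let $\tilde F_Q(g)$ be the mean of $\tilde R_Q(g)$ at a given $g$. Let $D_Q=\mathbb E[R_Q(g)g^\top]$, where the expectation includes a standard Gaussian $g$. The map $\tilde F_Q$ is nearly invisible to $\mathcal H$ on all inputs, and nearly linear on typical ones.

**Lemma 5.** For every $g$ we have $\|\tilde F_Q(g)\|_{\mathcal H}\le180nL^3\varepsilon$. For standard Gaussian $g$,

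$$\big(\mathbb E\|\tilde F_Q(g)-D_Qg\|_2^2\big)^{1/2}\le2LM2^{-L}.$$

*Proof.* See appendix. ∎

It remains to show that an average of the matrices $\lambda D_Q$ approximates the identity. The next lemma is the dual form of this statement.

**Lemma 6.** If $Q$ is drawn from $B\in\mathcal B$, then

$$\mathbb E\langle I-\lambda D_Q,B\rangle\le\sqrt N+nL^2+1 .$$

*Proof.* See appendix. ∎

These lemmas lead to the main result.

**Theorem 2.** Suppose that a weighting method on $n\ge2$ units has size $W$ and bias $\varepsilon\ge1/n$ over $\mathcal H$. For every $N\ge n$, Algorithm 2 is efficient in $N$ and $W$, and it gives a sequential classifier on $N$ examples whose excess over $\mathcal H$ is at most

$$C\Big(\varepsilon+\frac nN\Big)\log^3(2NW).$$

*Proof.* **The queries approximate the identity.** Put $\bar D=T^{-1}\sum_tD_{Q_t}$ and $V=N(1+\lambda M)^2$. Given the past and $Q_t$, the matrix $Z_t$ has mean $I-\lambda D_{Q_t}$, and $\mathbb E\|Z_t\|_F^2\le V$.

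Projection onto $\mathcal B$ is nonexpansive, and $\|B\|_F^2\le N$ on $\mathcal B$. Expanding $\|B_t+\alpha Z_t-B\|_F^2$ and summing over $t$ gives, for all $B\in\mathcal B$,

$$\sum_t\langle Z_t,B-B_t\rangle\le\frac N{2\alpha}+\frac\alpha2\sum_t\|Z_t\|_F^2 .$$

The right side has expectation at most $\sqrt{NVT}$. The martingale $\sum_t(Z_t-I+\lambda D_{Q_t})$ has expected Frobenius norm at most $\sqrt{VT}$. Lemma 6 bounds each $\mathbb E\langle Z_t,B_t\rangle$. Combining these facts with Equation 3,

$$\mathbb E\max_{B\in\mathcal B}\langle I-\lambda\bar D,B\rangle\le\sqrt N+nL^2+1+2\sqrt{NV/T}\le\sqrt N+nL^2+5. \tag{4}$$

The maximum in Equation 4 is the sum of the Euclidean norms of the rows of $I-\lambda\bar D$. It therefore bounds $\mathbb E_g\|(I-\lambda\bar D)g\|_1$ for standard Gaussian $g$.

**The function $\Phi$ is a certificate.** Fix any queries. By Lemma 5, for every $g$,

$$\|g\|_{\mathcal H}\le180\lambda nL^3\varepsilon+\Big\|g-\frac\lambda T\sum_t\tilde F_{Q_t}(g)\Big\|_1 .$$

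In Step 3 we have $\mathbb Eg=\sqrt{2/\pi}\,y$. Take expectations and apply Jensen's inequality on both sides. This gives $\|y\|_{\mathcal H}\le\Phi(y)+\Gamma$ for every $y$, where

$$\Gamma=1080\sqrt{\pi/2}\,NL^3\varepsilon .$$

Since $\|\tilde R_Q\|_1\le2LM$, the function $\Phi$ is simulable.

**The certificate is small on random labels.** If $y$ is uniform, the vector $g$ in Step 3 is standard Gaussian. Replacing the independent outputs $\tilde R_{Q_t}(g)$ by their means changes the expected $\ell_1$ norm by at most $2\lambda\sqrt NLMT^{-1/2}$. By Lemma 5, replacing these means by $D_{Q_t}g$ changes it by at most $2\lambda\sqrt NLM2^{-L}$. Averaging over the queries and using Equations 3 and 4,

$$\mathbb E\Phi(\sigma)\le\sqrt{\pi/2}\,\big(\sqrt N+nL^2+7\big).$$

The queries are chosen without reading any label. We may therefore apply Lemma 1 for each realization of the queries and then average. The excess is at most $(\Gamma+\mathbb E\Phi(\sigma)+1)/N$. The theorem follows because $N^{-1/2}\le1/n+n/N\le\varepsilon+n/N$. ∎

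The first term of the bound is the bias of the weighting method. The second is the ratio of the two sample sizes. Taking $N=\lceil n/\varepsilon\rceil$ gives excess $\tilde O(\varepsilon)$, whatever the complexity of $\mathcal H$. The size of the weights enters the error only through a logarithm.

### 5.3 The equivalence

Let $(\mathcal H_d)$ be a sequence of families whose inputs are described by $\operatorname{poly}(d)$ bits. Consider algorithms that, for all $d$ and all $\varepsilon\in(0,1/2)$, run in time $\operatorname{poly}(d/\varepsilon)$ on a sample of size at most $d^\gamma\operatorname{poly}(1/\varepsilon)$.

Let $\gamma_{\rm class}$ be the infimum of the $\gamma$ for which such a classifier has excess $\varepsilon$ over $\mathcal H_d$. Let $\gamma_{\rm weight}$ be the corresponding infimum for weighting methods with root mean squared error $\varepsilon$, over all $f\in C(\mathcal H_d)$ and all designs with $1/3\le e\le2/3$. An empty infimum is $\infty$. By Section 3, $\gamma_{\rm class}$ is unchanged if classifiers are replaced by agnostic learners from i.i.d. examples.

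**Corollary 1.** For every sequence of families, $\gamma_{\rm weight}=\gamma_{\rm class}$.

*Proof.* Run a classifier with excess $\varepsilon$ separately on $\lceil\varepsilon^{-2}\rceil$ blocks. The excess remains at most $\varepsilon$, by the triangle inequality for $\|\cdot\|_{\mathcal H}$. Theorem 1 with $\eta=1/3$ then gives error $O(\varepsilon)$. Hence $\gamma_{\rm weight}\le\gamma_{\rm class}$.

Conversely, truncate a weighting method as in Section 2. We may assume $n\ge1/\varepsilon$, since extra units can be ignored. Theorem 2 with $N=\lceil n/\varepsilon\rceil$ gives excess $O(\varepsilon\log^3(d/\varepsilon))$. This is at most $\rho$ when $\varepsilon=c\rho^2/\log^3(2d)$ for a small constant $c$. The sample size is then $d^\gamma\operatorname{polylog}(d)\operatorname{poly}(1/\rho)$. ∎

## 6 Related work

Weights that minimize the worst imbalance over a function class have been studied by Ozery-Flato et al. (2018), Kallus (2020) and Hirshberg and Wager (2021), among others. Gu (2026) uses adversarial moment constraints to debias black-box regression. Guarantees of this kind are stated in terms of a supremum over the class. Theorem 1 needs only cross-validated predictions. The standard way to use such a black box is boosting, as in the multiaccuracy algorithm of Hébert-Johnson et al. (2018). With fresh data in each of $\varepsilon^{-2}$ rounds, that route turns a root-$n$ learner into an $n^{-1/4}$ guarantee.

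The closest work to Theorem 2 concerns multiaccurate predictors. Casacuberta et al. (2025) show that post-processing a single such predictor need not give even a weak learner. Casacuberta et al. (2026) show that repeated calls to a multiaccuracy oracle do give agnostic learning, which anticipates the qualitative message of our converse. A multiaccurate predictor is a bounded function that passes all tests in the family at once. Our black box returns signed numbers on a sample, possibly of polynomial size, and it is accurate only in expectation. The contribution of Theorem 2 is to handle this weaker primitive with a sample overhead that is optimal up to logarithms.

Kothari and Livni (2018) and Vadhan (2017) relate learning to the refutation of random labels. The reduction of Kothari and Livni turns a refuter with $m$ examples into a learner with $O(m^3/\varepsilon^2)$ examples, which would not preserve exponents. Lemma 1 starts from a worst-case certificate. It adapts the predictor of Cover (1965) and the random playouts of Rakhlin et al. (2012).

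Several other tools have known origins. Lemma 3 is the method of conditional expectations, used as in the biasing of weak random sources (Santha and Vazirani, 1986). Thinning to reduce geometric discrepancy appears in Dwivedi et al. (2019) and Smirnov and Vershynin (2025). The random masses in a probe come from moment-matching lower bounds (Wu and Yang, 2019), which Zeng et al. (2024) applied to treatment effects. Here they are a step of an algorithm. Lemma 5 uses the device of Pisier (1980) for extracting the linear part of a vector-valued function. Step 2 of Algorithm 2 is online gradient ascent (Zinkevich, 2003).

Deriving tradeoffs between samples and computation from random constraint satisfaction, as we do below, follows Daniely et al. (2013) and Barak and Moitra (2016).

## 7 Examples

### 7.1 Stratified covariates

Let $\mathcal X=[d]$ and $\mathcal H=\{\pm1\}^d$. Divide the empirical mass of each stratum equally among its treated units, if it has any. Writing $p_x=P(X=x)$, the bias of this method is at most

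$$\sum_xp_x(1-e(x))\big(1-p_xe(x)\big)^{n-1}\le\frac{2d}n .$$

On the other hand, spread $N\ge d$ points evenly over the strata and average Equation 2 over uniform labels. Every classifier has excess at least $\mathbb E\|\sigma\|_{\mathcal H}/N\ge c\sqrt{d/N}$, for a universal $c>0$.

Thus bias $\varepsilon$ is attained with $O(d/\varepsilon)$ units, while excess $\varepsilon$ requires $\Omega(d/\varepsilon^2)$ examples. The factor $1/\varepsilon$ in Theorem 2 is therefore necessary. At $n\approx\sqrt{dN}$, the theorem matches the lower bound up to its logarithmic factor.

### 7.2 Logistic outcomes

Fix an even $q\ge4$ and let $\mathcal X=[d]^q$. For $Y\in\{\pm1\}$, the main-effects logistic model with bounded coefficients is

$$\mathcal H_d=\Big\{x\mapsto\tanh\Big(\sum_{j=1}^q\beta_j(x_j)\Big):\ \beta_j:[d]\to[-1,1]\Big\}.$$

In this subsection, *error* means the worst root mean squared error over $f\in\mathcal H_d$ and designs with $1/3\le e\le2/3$. Constants may depend on $q$.

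We use the following standard conjecture (see Feige, 2002; Barak and Moitra, 2016). It matches the best known algorithms (Allen et al., 2015) and is supported by sum-of-squares lower bounds (Schoenebeck, 2008).

**Random XOR refutation hypothesis.** Fix $\gamma<q/2$, and consider $\lceil d^\gamma\rceil$ equations $\prod_js(x_{ij})=y_i$ in unknowns $s\in\{\pm1\}^d$. No randomized polynomial-time algorithm does both of the following for all large $d$:

- accept, with probability at least $2/3$, every system in which three quarters of the equations can be satisfied;
- reject, with probability at least $2/3$, a uniformly random system.

**Theorem 3.**

(a) Outcome regression attains error $O((d/n)^{1/4})$ in polynomial time. Weighting with unlimited computation attains error $O(\sqrt{d/n})$.

(b) Polynomial-time weighting attains error $O(\sqrt{d^{q/2}/n})$.

(c) Under the hypothesis, for every $0<\gamma<q/2$, no polynomial-time weighting method with $n=\lceil d^\gamma\rceil$ has error at most $1/\log^4d$ for all large $d$.

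*Proof.* (a) The contraction inequality for Rademacher averages gives

$$\mathbb E\|\sigma\|_{\mathcal H_d}\le\sum_{j\le q}\sum_{a\in[d]}\mathbb E\Big|\sum_{i:\,x_{ij}=a}\sigma_i\Big|\le q\sqrt{dn}.$$

For the weights, apply Lemma 1 to $\Phi(y)=\|y\|_{\mathcal H_d}$, ignoring running time, and then apply Theorem 1.

For regression, minimize the convex loss $A\log(1+e^{-2Yz})$, with $z=\sum_j\beta_j(X_j)$, over the allowed coefficients on half of the sample. The loss is Lipschitz in $z$, so the same Rademacher bound gives expected excess risk $O(\sqrt{d/n})$. Strong convexity on $[-q,q]$ and $e\ge1/3$ give $\mathbb E(\hat f(X)-f(X))^2=O(\sqrt{d/n})$. Average $\hat f$ over the other half.

(b) Split $x=(x',x'')$ into halves and put $D=d^{q/2}$. Let $P_y$ be the $D\times D$ matrix whose $(x',x'')$ entry is the sum of the labels observed at $x$. On $[-q,q]$, $\tanh$ agrees with a smooth periodic function, whose Fourier series converges absolutely. Each Fourier term factors into a bounded function of $x'$ times a bounded function of $x''$. Hence

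$$\|y\|_{\mathcal H_d}\le C_q\max_{u,v\in\{\pm1\}^D}u^\top P_yv .$$

By Grothendieck's inequality, a semidefinite program computes in polynomial time a number between this maximum and twice its value (Alon and Naor, 2006). On uniform labels the maximum ranges over $4^D$ sums of $n$ independent signs, so its mean is at most $2\sqrt{nD}$. Apply Lemma 1 and Theorem 1.

(c) Choose $c\in[0,1/2]$ with $\tanh^{(q)}(c)\ne0$. For some small $t\in(0,1/2]$,

$$\kappa:=\mathbb E_\sigma\Big[\prod_{j\le q}\sigma_j\cdot\tanh\Big(c+t\sum_j\sigma_j\Big)\Big]=t^q\tanh^{(q)}(c)+O(t^{q+1})\neq0 .$$

For $\chi_s(x)=\prod_js(x_j)$, a change of signs gives

$$\kappa\chi_s(x)=\mathbb E_\sigma\Big[\prod_j\sigma_j\cdot\tanh\Big(c+t\sum_j\sigma_js(x_j)\Big)\Big],$$

so $\kappa\chi_s\in C(\mathcal H_d)$. Suppose a method as in (c) exists. After truncation it has size $\sqrt n$ and bias $O(\log^{-4}d)$ over the family $\{\pm\chi_s\}$.

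Take $N=\lceil d^{\gamma'}\rceil$ with $\gamma<\gamma'<q/2$. Theorem 2 gives a polynomial-time sequential classifier with excess $O(1/\log d)$ over this family. If three quarters of the equations can be satisfied, its expected gain is at least $(1/2-o(1))N$. On uniform labels its gain is a sum of bounded martingale differences and has second moment at most $N$. Averaging the gain over $d$ runs and comparing it with $N/4$ therefore contradicts the hypothesis. ∎

### 7.3 Halfspaces

Under worst-case lattice assumptions, halfspaces in $\mathbb R^d$ have no polynomial-time distribution-free agnostic learner, even an improper one (Tiegel, 2023). Under the same assumptions, Corollary 1 gives $\gamma_{\rm weight}=\infty$ for this family, although its VC dimension is only $d+1$.

## 8 Discussion

Adversarial balancing rests on the idea that weighting can be reduced to classification. We have shown that the reduction can be made to work for arbitrary classification algorithms, at their own rates, and that it can be reversed. For distribution-free guarantees, no weighting method can improve on classifiers by a power of the dimension. Choosing one classifier is also unnecessary, since balancing against all $K$ candidates costs only a $\sqrt{\log(2K)/n}$ term.

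The equivalence identifies a computational price for designing a study without outcomes. Regression has to fit one well-specified model, whereas weights must be able to learn the family under arbitrary labels. In Theorem 3 this raises the sample size from $d$ to $d^{q/2}$. Computation alone accounts for this gap in the exponent.

The results have limits. Theorems 1 and 2 are unconditional, but the hardness statements in Section 7 rest on conjectures. The converse uses the guarantee in Equation 1 over all finitely supported designs, so it does not cover methods that rely on a propensity model or on a particular covariate distribution. Algorithm 1 differs from the exponentiated gradient iteration of Ozery-Flato et al. (2018). It makes a large polynomial number of classifier calls, and it does not aim at the semiparametric variance bound. Reducing the number of calls to a practical level is a natural next step.

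## Appendix

### Proof of Lemma 1

The classifier maintains surrogate labels $s_1,s_2,\dots\in\{\pm1\}$. Define

$$V_t(s_{\le t})=\mathbb E\Phi(s_{\le t},\sigma_{>t}),\qquad p_t=\tfrac12\big(V_t(s_{<t},1)-V_t(s_{<t},-1)\big).$$

Then $V_t-V_{t-1}=p_ts_t$, so $\Phi(s)=\mathbb E\Phi(\sigma)+\sum_tp_ts_t$.

At time $t$, compute by simulation an estimate $\tilde p_t$ with $\mathbb E|\tilde p_t-p_t|\le1/N$.

- If $|\tilde p_t|\le1$, predict $\hat y_t=\tilde p_t$, then read $y_t$ and set $s_t=y_t$.
- Otherwise, predict $\hat y_t=\operatorname{sign}\tilde p_t$ and set $s_t=-\hat y_t$.

In both cases,

$$\tilde p_ts_t+|y_t-s_t|\le\hat y_ty_t .$$

The first case is an equality. In the second, $\tilde p_ts_t<-1$ and $|y_t-s_t|=1+\hat y_ty_t$. Summing over $t$,

$$\|y\|_{\mathcal H}\le\|s\|_{\mathcal H}+\|y-s\|_1\le\Gamma+\mathbb E\Phi(\sigma)+G(y)+\sum_t|\tilde p_t-p_t| .$$

Taking expectations completes the proof. ∎

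### Proof of Lemma 2

(a) For $0\le l\le L$ let

$$\alpha_l=\tfrac13\big(1+L^{-2}-\cos(\pi l/L)\big)\in\big[1/(3L^2),1\big].$$

Let $c_l$ be the Lagrange coefficients satisfying $P(0)=\sum_lc_lP(\alpha_l)$ for all polynomials $P$ of degree at most $L$. The nodes are positive and increasing, so $c_l$ has sign $(-1)^l$.

The Chebyshev polynomial $P(\alpha)=T_L(1+L^{-2}-3\alpha)$ equals $(-1)^l$ at $\alpha_l$. Using $\operatorname{arccosh}(1+t)\le\sqrt{2t}$, we get

$$\sum_l|c_l|=T_L(1+L^{-2})\le\cosh\sqrt2<3 .$$

Let $(a,\tau)=(\alpha_l,(-1)^l)$ with probability $|c_l|/(9L^2\alpha_l)\le|c_l|/3$, and let $(a,\tau)=(0,1)$ otherwise. For $r\ge1$,

$$\mathbb E[\tau a^r]=\frac1{9L^2}\sum_lc_l\alpha_l^{r-1}.$$

The sum equals $1$ for $r=1$ and $0$ for $2\le r\le L+1$.

(b) The interpolation formula of Riesz (1914) states that every trigonometric polynomial $P$ of degree at most $L$ satisfies

$$P'(0)=\sum_{l=1}^{2L}(-1)^{l+1}\omega_lP(\varphi_l),\qquad\varphi_l=\frac{(2l-1)\pi}{2L},\qquad\omega_l=\frac1{4L\sin^2(\varphi_l/2)},$$

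and that $\sum_l\omega_l=L$. Choose $l$ with probability $\omega_l/L$, and put $\xi=\frac12\sin\varphi_l$ and $\zeta=2L(-1)^{l+1}$. Applying the formula to $P(\varphi)=(\frac12\sin\varphi)^r$ gives $\mathbb E[\zeta\xi^r]=2P'(0)=\mathbb 1[r=1]$. ∎

### Proof of Lemma 3

Condition on the covariates and let $U_t=\mathbb E_{S^\circ}\Psi(S_{\le t},S^\circ_{>t})$. Then $U_0=\mathbb E\Psi(S^\circ)$, $U_n=\Psi(S)$, and

$$U_t-U_{t-1}=\Delta_t(S_t-\eta).$$

The treatment $A_t$ is independent of the earlier steps and of $\tilde\Delta_t$. If $\tilde\Delta_t<0$, the conditional mean of $S_t-\eta$ is $e(X_t)-\eta\ge0$. Otherwise $S_t-\eta=-\eta<0$. Hence $\mathbb E[\tilde\Delta_t(S_t-\eta)]\le0$.

Since $|S_t-\eta|\le1$, it follows that $\mathbb E[U_t-U_{t-1}]\le\mathbb E|\Delta_t-\tilde\Delta_t|\le1/n$. Sum over $t$. ∎

### Proof of Lemma 4

Part (a) follows by applying Equation 1 to each realization of the design and averaging.

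For part (b), Lemma 2(a) gives

$$\mathbb Ep_l=\frac{2\,\mathbb Ea}{5n}+\frac{u_l}{90nL^2}.$$

It therefore suffices to show that $\mathbb E\Omega_l$ is within $W2^{-L}$ of a function of $u_{-l}$.

Condition on the pairs $(a_k,\tau_k)$ for $k\ne l$, and write $s=\tau_lu_l$. The site and treatment of one unit have law $\mu+a_l\nu_s/(5n)$. Here $\mu$ is a probability measure that gives no mass to site $l$ and does not depend on $(a_l,s)$. The signed measure $\nu_s$ gives mass $1$ to the treated arm of site $l$, mass $1+s/2$ to its control arm, and mass $-(2+s/2)$ to site $0$. Its total variation norm is at most $5$.

The mean of $\Omega_l$ given the $n$ sites and treatments is a fixed function bounded by $W$. Expanding the $n$-fold product measure gives

$$\mathbb E[\Omega_l\mid a_l,s]=\sum_{r=0}^nc_r(s)\,a_l^r,\qquad|c_r(s)|\le W\binom nrn^{-r}\le\frac W{r!}.$$

Controls receive no weight, so $\Omega_l=0$ unless some unit is treated at site $l$. Hence $c_0=0$. In the term $r=1$, exactly one unit is drawn from $\nu_s$, and it must be a treated unit at site $l$. The mass that $\nu_s$ gives to this event is $1$ for both values of $s$, so $c_1$ does not depend on $s$.

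Write $c_r(s)=c_r'+sc_r''$. Then $c_0''=c_1''=0$ and $|c_r''|\le W/r!$. Averaging over $(a_l,\tau_l)$, the conditional mean of $\Omega_l$ is

$$\sum_rc_r'\,\mathbb E[a^r]+u_l\sum_{r\ge2}c_r''\,\mathbb E[\tau a^r].$$

The first sum does not involve $u_l$. By Lemma 2(a), the second is at most $W\sum_{r\ge L+2}1/r!\le W2^{-L}$ in absolute value. Averaging over the other pairs completes the proof. ∎

### Proof of Lemma 5

Let $F_Q(g)$ be the mean of $R_Q(g)$ at a given $g$. By Lemma 4(a), $\|F_Q(g)\|_{\mathcal H}\le90nL^2\varepsilon$ for every $g$. We have

$$\tilde F_Q(g)=\mathbb E\big[\zeta F_Q(\xi g+\sqrt{1-\xi^2}\,g')\big]$$

and $|\zeta|=2L$, which proves the first claim.

For the second claim, expand $F_Q$ in Hermite polynomials. Its component of degree one is $D_Qg$. Averaging over $g'$ multiplies the component of degree $r$ by $\xi^r$, so passing to $\tilde F_Q$ multiplies it by $\mathbb E[\zeta\xi^r]$. This multiplier is $1$ for $r=1$ and $0$ for all other $r\le L$. For $r>L$ it is at most $2L2^{-L}$ in absolute value. The claim follows from orthogonality and $\mathbb E\|F_Q(g)\|_2^2\le M^2$. ∎

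### Proof of Lemma 6

Let $\delta_j$ be the expected distance from a uniformly random row of $B$ to the span of $j$ further independent uniformly random rows. We bound both $\mathbb E\langle D_Q,B\rangle$ and $\operatorname{tr}B$ in terms of $\mathbb E[j\delta_j]$, where $j$ is the random size of the query.

**Lower bound for the query.** Fix $Q$ and let $g$ be standard Gaussian. Then

$$\langle D_Q,B\rangle=\sum_{l=0}^j\mathbb E\big[\bar R_l(u)\langle b_{i_l},g\rangle\big],\qquad u_l=\operatorname{sign}\langle v_l,g\rangle .$$

By construction, $b_{i_l}$ is orthogonal to every $v_k$ with $k\ne l$. Hence the centered Gaussian $\langle b_{i_l},g\rangle$ is independent of $u_{-l}$, and for $l=0$ it is independent of all of $u$. The term $l=0$ vanishes, and so does the contribution of each $\phi_l$ in Lemma 4(b). Moreover,

$$\mathbb E\big[u_l\langle b_{i_l},g\rangle\big]=\sqrt{2/\pi}\,\langle v_l,b_{i_l}\rangle .$$

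The inner product $\langle v_l,b_{i_l}\rangle$ is the distance from $b_{i_l}$ to the span of the other $j$ sampled rows. Averaging over the query gives

$$\mathbb E\langle D_Q,B\rangle\ge\sqrt{2/\pi}\;\mathbb E[j\delta_j]-nM2^{-L}. \tag{5}$$

**Upper bound for the trace.** Sample $m$ rows independently and uniformly, and let $\Pi_j$ be the orthogonal projection onto the span of the first $j$ of them. Decompose

$$I=\Pi_1+\sum_{j\in\{1,2,4,\dots,m/2\}}(\Pi_{2j}-\Pi_j)+(I-\Pi_m).$$

For any orthogonal projection $\Pi$ of rank at most $j$, the Cauchy–Schwarz inequality gives

$$\sum_i\langle\Pi b_i,\mathbf e_i\rangle=\sum_i\langle\Pi b_i,\Pi\mathbf e_i\rangle\le\Big(j\sum_i\|\Pi b_i\|_2^2\Big)^{1/2}.$$

The rows have norm at most one, so $\|(\Pi_{2j}-\Pi_j)b_i\|_2^2\le\|(I-\Pi_j)b_i\|_2$. Also $\mathbb E\sum_i\|(I-\Pi_j)b_i\|_2=N\delta_j$. Insert the decomposition into $\operatorname{tr}B=\sum_i\langle b_i,\mathbf e_i\rangle$ and take expectations. By Jensen's inequality,

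$$\operatorname{tr}B\le\sqrt N+\sum_{j\in\{1,2,4,\dots,m/2\}}\sqrt{Nj\delta_j}+N\delta_m .$$

The sum has $J$ terms, and each is at most $Nj\delta_j/(mJ)+mJ/4$. Using the distribution of the query size, together with $n/2<m\le n$ and $J\le L$,

$$\operatorname{tr}B\le\sqrt N+\frac{mJ^2}4+\frac{2N}m\mathbb E[j\delta_j]\le\sqrt N+nL^2+\frac{4N}n\mathbb E[j\delta_j]. \tag{6}$$

Finally, $\lambda\sqrt{2/\pi}\ge4N/n$, and $\lambda nM2^{-L}\le1$ by Equation 3. Subtracting $\lambda$ times Equation 5 from Equation 6 proves the lemma. ∎
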